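# Sharp limits of signal-based affine strategies for a defined contribution pension fund under imperfect information

Claude

*Autonomous unpublished manuscript*

## Highlights

- Variance lower bounds hold for all strategies affine in wealth with signal-based coefficients.
- A sharp constant is found for a symmetric bull–bear market whose regime does not switch.
- The growth exponent is determined for any number of assets and non-switching regimes.
- Remembering the previous account balance can give an exponential improvement.

**Keywords:** Imperfect information; Hidden Markov model; Defined contribution pension fund; Affine feedback; Hellinger affinity

## Abstract

Zhang et al. (2018) propose a mean–variance pension strategy that is affine in current wealth, with coefficients computed from signals about a hidden market state. This paper bounds what any strategy of that form can achieve when there is a risk-free asset and salary is independent of the market. Suppose first that there is one risky asset and two hidden states, with opposite mean excess returns, equal variances and a one-period Sharpe ratio $\theta\le1$. The best $T$-period Sharpe ratio then satisfies $1+S_T^2\le(1+\theta^2T)/H_T$, where $H_T$ is an explicit Hellinger affinity. If the state does not switch and $H_T$ has a positive limit, then $S_T\sim\kappa\theta\sqrt{T/H_T}$ for a universal constant $\kappa\in(0.31,0.32]$. We also prove a bound for any number of states and assets, and it gives the exact growth exponent for non-switching states with time-homogeneous signals. Examples show that the published efficient frontier can be unattainable for every choice of coefficients, and that one remembered account balance can reduce the variance by a factor exponential in $T$.

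## 1. Introduction

The member of a defined contribution (DC) pension fund bears investment risk for several decades, so a simple and reliable allocation rule is valuable. Dynamic mean–variance theory offers one. Li and Ng (2000) showed that, with independent returns, the optimal risky position is an affine function of current wealth. The same form is optimal under observable regime switching (Çakmak and Özekici, 2006), also in the presence of pension contributions (Yao et al., 2016). Feedback on wealth has a large effect: with independent, identically distributed returns and one-period Sharpe ratio $\theta$, it raises the squared $T$-period Sharpe ratio from $\theta^2T$ to $(1+\theta^2)^T-1$.

When the regime is hidden, two approaches are in use. One estimates it from asset prices; see Elliott et al. (2010), the related control problem of Yang et al. (2014), and Schweizer (1995) for the general quadratic theory with observed prices. The other estimates it from a separate signal, as in Çanakoğlu and Özekici (2011). Zhang et al. (2018) take the second approach for a DC fund. They obtain a three-fund strategy that is affine in wealth and salary, with coefficients determined by the signal history.

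However, wealth itself carries information about the hidden state, and the signal filter omits it. We therefore ask how far the three-fund strategy can be improved by choosing its coefficients differently. The question is not trivial, because an affine rule can learn. A small initial position records a return in the account balance, and a steep feedback coefficient can later act on that record. A lower bound must cover all such rules, with no restriction on the size of their coefficients.

The closest earlier results are in control theory. Witsenhausen (1968) showed that affine rules can be suboptimal when a controller forgets information, and Mitter and Sahai (1999) showed that the loss can be unbounded. An unknown sign of the mean return resembles the unknown control direction of Nussbaum (1983). For independent multiplicative observation noise, Ding et al. (2019) proved that memory does not help linear controllers, whereas a nonlinear controller with memory can do better. Calafiore (2008) optimized portfolios that are affine in past returns, and Hadjiyiannis et al. (2011) gave computable estimates of the suboptimality of affine controllers. We know of no earlier result giving the growth law of affine wealth feedback under a hidden regime.

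Our findings, for a market with a risk-free asset and an independent salary, are as follows.

(i) In a symmetric bull–bear market with $\theta\le1$, the squared Sharpe ratio of every signal-based affine strategy is at most linear in $T$, divided by a Hellinger affinity. The transition and information matrices may vary with time. The threshold $\theta=1$ cannot be raised.

(ii) If the state in that market does not switch, we determine the exact asymptotic constant. With equal prior probabilities and an uninformative signal, the best Sharpe ratio is asymptotic to $\kappa\theta\sqrt T$, where $0.31<\kappa\le0.32$.

(iii) For any number of assets and non-switching states, with time-homogeneous signals, the best squared Sharpe ratio is bounded, of order $T$, or exponential with an explicit exponent.

(iv) In the bull–bear market, a rule that also uses the previous balance achieves exponential growth whenever the probabilities of staying in a state are uniformly above $1/2$.

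Section 2 sets up the model, and Section 3 reduces it to a shortfall problem. Section 4 states the bounds. Section 5 treats special cases, Section 6 compares the bounds with the published frontier, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Model formulation

### 2.1. Hidden Markov model

The hidden state $U_t\in\{1,\dots,n\}$ is a Markov chain with initial probabilities $\varphi_i>0$ and transition matrices $Q_t=(q_t(i,l))$. Given this chain, the signals $O_t$ are independent and take finitely many values, with
$$\Pr(O_t=j\mid U)=\delta_t(U_t,j)>0 .$$
We write $\Delta_t=(\delta_t(i,j))$. The signal is *uninformative* if each $\Delta_t$ has equal rows. The state is *persistent* if $Q_t=I$ for all $t$.

There is a risk-free asset with deterministic gross returns $r_t^0>0$, and there are $L$ risky assets with excess return vector $P_t$. Given the paths of $U$ and $O$, the $P_t$ are independent, and the law of $P_t$ depends only on $(U_t,O_t)$. In state $(i,j)$ it has mean $\mu_{ij}$ and positive definite covariance $\Sigma_{ij}$.

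The *bull–bear market* is the case $n=2$, $L=1$ with
$$\mu_{1j}=\mu>0,\qquad \mu_{2j}=-\mu,\qquad \Sigma_{ij}=\sigma^2,\qquad \theta=\mu/\sigma .$$

### 2.2. Wealth process and affine strategies

As in Section 5.1 of Zhang et al. (2018), the contribution rates $c_t$ are deterministic and the square-integrable salary $s_t$ is independent of the market. If $\pi_t\in\mathbb R^L$ is the vector of amounts held in the risky assets, then
$$W_{t+1}=r_t^0(W_t+c_ts_t)+\pi_t^\top P_t,\qquad t=0,\dots,T-1 .$$
We call a strategy *signal-based affine*, or simply *affine*, if
$$\pi_t=a_t+b_tW_t, \tag{1}$$
where $a_t$ and $b_t$ are arbitrary measurable functions of the signals and salaries up to time $t$.

**Remark 2.1.** Class (1) contains the three-fund strategy in Eq. (18) of Zhang et al. (2018), and every strategy obtained by changing its signal-based coefficients. With $b_t=0$, it also contains their admissible set of signal-measurable strategies. It excludes coefficients that depend on past returns. We average over $O_0$, whereas they condition on it. In the bull–bear market, conditioning amounts to replacing $\varphi$ by the posterior and $\Delta_0$ by a matrix with equal rows.

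## 3. The shortfall problem

Put $\Pi_t=\prod_{k=t}^{T-1}r_k^0$. Then $\Pi_tW_t=Y_t+G_t$, where
$$Y_t=\Pi_0W_0+\sum_{k<t}\Pi_kc_ks_k,\qquad G_t=\sum_{k<t}\Pi_{k+1}\pi_k^\top P_k .$$
Thus $Y_T$ is the terminal wealth from risk-free saving and $G_T$ is the trading gain.

Fix the salary path. The processes $X_t=1-G_t$ generated by affine strategies are exactly those satisfying
$$X_0=1,\qquad X_{t+1}=X_t+(\alpha_t+\beta_tX_t)^\top P_t, \tag{2}$$
where $\alpha_t,\beta_t\in\mathbb R^L$ are functions of $O_0,\dots,O_t$. Over these processes, define
$$V_T=\inf \mathrm E[X_T^2],\qquad S_T=\sup_{G_T\ne0}\frac{\mathrm E[G_T]}{\sqrt{\mathrm{Var}[G_T]}} .$$

**Lemma 3.1.** *We have $V_T=1/(1+S_T^2)$. If $S_T>0$, every affine strategy with $\mathrm E[W_T]=\zeta$ satisfies*
$$\mathrm{Var}[W_T]\ge\frac{(\zeta-\mathrm E[Y_T])^2}{S_T^2}+\frac{\mathrm{Var}[Y_T]}{1+S_T^2}. \tag{3}$$
*For deterministic salary, the right-hand side is the infimum of the variance.*

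**Proof.** The set of gains is closed under scalar multiplication, since one can scale the intercepts in the recursion for $G_t$. The first claim follows from
$$\min_c\mathrm E[(1-cG_T)^2]=\Big(1+\frac{(\mathrm E[G_T])^2}{\mathrm{Var}[G_T]}\Big)^{-1},$$
and the last claim also follows by scaling. Conditioning on the salary path gives $\mathrm E[(z-W_T)^2]\ge V_T\,\mathrm E[(z-Y_T)^2]$ for every real $z$. Subtracting $(z-\zeta)^2$ and maximizing over $z$ gives (3). ∎

An upper bound on $S_T$ is therefore a lower bound on the whole variance frontier.

We shall repeatedly use one identity. Let
$$d_{ij}(\beta)=(1+\beta^\top\mu_{ij})^2+\beta^\top\Sigma_{ij}\beta .$$
Condition on a hidden path $\mathbf i=(i_0,\dots,i_{T-1})$ and a signal path $\mathbf j$, and denote their joint probability by $p(\mathbf i,\mathbf j)$. The coefficients in (2) are then deterministic. Let $m_t$ be the conditional mean of $X_t$, and let $u_t=\alpha_t+\beta_tm_t$. Then $m_{t+1}=m_t+u_t^\top\mu_{i_tj_t}$ and
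$$X_{t+1}-m_{t+1}=(X_t-m_t)(1+\beta_t^\top P_t)+u_t^\top(P_t-\mu_{i_tj_t}).$$
The two terms are conditionally uncorrelated, so
$$\mathrm E[X_T^2\mid\mathbf i,\mathbf j]=m_T^2+\sum_{t=0}^{T-1}u_t^\top\Sigma_{i_tj_t}u_t\prod_{k=t+1}^{T-1}d_{i_kj_k}(\beta_k). \tag{4}$$

## 4. Bounds on the efficient frontier

We begin with the bull–bear market. Define
$$\rho_t=\sum_j\sqrt{\delta_t(1,j)\delta_t(2,j)},\qquad \omega_t=\sqrt{q_t(1,1)q_t(2,2)}+\sqrt{q_t(1,2)q_t(2,1)},$$
$$H_T=2\sqrt{\varphi_1\varphi_2}\ \prod_{t=0}^{T-1}\rho_t\prod_{t=0}^{T-2}\omega_t .$$
This is the Hellinger affinity between the law of $(U,O)$ and the law obtained by exchanging the two hidden labels. It equals 1 when the prior is uniform, the $Q_t$ are symmetric and the signal is uninformative.

For nonzero smooth functions $h$ of compact support on $\mathbb R$, put
$$N_h(y)=\sqrt{\frac{e^{2y}(h-h')^2+e^{-2y}(h+h')^2}{2}},\qquad \kappa=\sup_h\frac{\int h\,dy}{\int N_h\,dy}. \tag{5}$$

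**Lemma 4.1.** *We have $0.31<\kappa\le0.32$. Moreover, there is a bounded curve $\xi=(\xi_+,\xi_-):\mathbb R\to\mathbb R^2$, with Euclidean Lipschitz constant at most $\kappa/\sqrt2$, such that*
$$e^y\xi_+(y)+e^{-y}\xi_-(y)=1\quad\text{for all }y. \tag{6}$$

**Proof.** See Appendix A.

**Theorem 4.1.** *In the bull–bear market with $\theta\le1$, for all transition and information matrices and all $T\ge1$,*
$$\frac1{1+S_T^2}\ge\frac{H_T}{1+\theta^2T}. \tag{7}$$
*There is also a sequence $\varepsilon_T\to0$, depending only on $\theta$, such that*
$$\frac1{1+S_T^2}\ge\frac{H_T}{(\kappa^2+\varepsilon_T)\theta^2T}. \tag{8}$$

**Proof.** See Appendix B.

The proof follows a weighted average of the mean shortfalls in the two states. Its weights are computed backwards from the feedback coefficients still to come. This average starts at 1, and every move towards 0 has a cost in terminal variance, however large those coefficients are.

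The constant in (8) cannot be improved.

**Theorem 4.2.** *In the bull–bear market with $\theta\le1$ and a persistent state, let $H_\infty=\lim_T H_T$. Then*
$$\lim_{T\to\infty}\frac{T}{1+S_T^2}=\frac{H_\infty}{\kappa^2\theta^2}.$$

**Proof.** See Appendix C.

In this setting, therefore, $S_T^2=O(T)$ exactly when $\prod_t\rho_t>0$. This is Kakutani's (1948) condition for the two laws of the infinite signal sequence to be equivalent.

We now allow any $n$ and $L$. For a probability vector $\lambda$ on the hidden states, define
$$\Gamma_t(\lambda)=-\log\sum_j\ \min_{\beta\in\mathbb R^L}\ \prod_{i=1}^n\big(\delta_t(i,j)\,d_{ij}(\beta)\big)^{\lambda(i)}. \tag{9}$$
Taking $\beta=0$ and using the arithmetic–geometric mean inequality shows that $\Gamma_t\ge0$.

**Theorem 4.3.** *There is a constant $K$, depending only on the $\mu_{ij}$ and $\Sigma_{ij}$, with the following property. Let $\Lambda$ be any law on hidden paths, with marginals $\lambda_t$ and finite relative entropy $\mathrm{KL}(\Lambda)$ with respect to the law of $(U_0,\dots,U_{T-1})$. Then*
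$$1+S_T^2\le(1+KT)\exp\Big(\mathrm{KL}(\Lambda)+\sum_{t=0}^{T-1}\Gamma_t(\lambda_t)\Big). \tag{10}$$

**Proof.** See Appendix D.

**Theorem 4.4.** *Suppose that $\Delta_t=\Delta$ for all $t$, so that $\Gamma_t=\Gamma$, and put $\gamma=\min_\lambda\Gamma(\lambda)$.*

*(a) If the state is persistent, there is a constant $C$ such that, for all $T\ge1$,*
$$e^{\gamma T-C\sqrt T}\le1+S_T^2\le CTe^{\gamma T}.$$

*(b) Suppose that the state is persistent and $\gamma=0$. If some state $i$ has $\mu_{ij}=0$ for all $j$, then $S_T$ is bounded. Otherwise $S_T^2$ is of exact order $T$ as $T\to\infty$.*

*(c) If $Q_t=Q$ for all $t$, the lower and upper limits of $T^{-1}\log(1+S_T^2)$ both tend to $\gamma$ as $Q\to I$.*

**Proof.** See Appendix E.

## 5. Some special cases

In the bull–bear market we rescale positions so that $\sigma=1$ and $\mu=\theta$. The two functions $d_{ij}$ become $d_\pm(\beta)=(1\pm\theta\beta)^2+\beta^2$, and
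$$d_+(\beta)d_-(\beta)=1+2(1-\theta^2)\beta^2+(1+\theta^2)^2\beta^4. \tag{11}$$

### 5.1. The case of a weak signal

Consider the persistent bull–bear market with $\theta\le1$ and a binary signal that is correct with probability $\delta$. Put $\rho=2\sqrt{\delta(1-\delta)}$ and $v=\log(\delta/(1-\delta))$. If $v^2\le8\theta^2/(1+\theta^2)$, then
$$\gamma=-\log\rho .$$
Indeed, for $\lambda=(\frac{1+x}2,\frac{1-x}2)$, the arithmetic–geometric mean inequality and $\cosh z\le e^{z^2/2}$ give
$$e^{-\Gamma(\lambda)}\le\rho\cosh(xv/2)\Big(1-\frac{x^2\theta^2}{1+\theta^2}\Big)\le\rho .$$
By (11), equality holds at $x=0$. Thus (7) has the correct exponential rate. In this range of parameters the rate depends only on the signal, and a more profitable asset does not raise it.

### 5.2. The case of a one-period Sharpe ratio above one

Consider the persistent bull–bear market with $\theta>1$ and an uninformative signal. Take $\alpha_t=0$ and $\beta_t=(-1)^t\sqrt{\theta^2-1}/(1+\theta^2)$. By (11), every two periods multiply the second moment of $X_t$ by $4\theta^2/(1+\theta^2)^2<1$ in both states. Hence $S_T$ grows exponentially while $H_T$ is constant. Theorem 4.1 therefore fails for every $\theta>1$.

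### 5.3. The case of several assets

Linear growth does not depend on symmetry. Suppose that $\mu_{ij}=\mu_i\ne0$, $\Sigma_{ij}=\Sigma$ and $\mu_i^\top\Sigma^{-1}\mu_i\le1/2$. Suppose also that $\sum_i\lambda(i)\mu_i=0$ for some probability vector $\lambda$.

Given $\beta$, put $r=(\beta^\top\Sigma\beta)^{1/2}$ and $x_i=\beta^\top\mu_i\in[-r/\sqrt2,r/\sqrt2]$. The concave function $\log(1+r^2+2x)$ lies above its chord on this interval, so
$$\sum_i\lambda(i)\log d_{ij}(\beta)\ge\sum_i\lambda(i)\log(1+r^2+2x_i)\ge\tfrac12\log(1+r^4)\ge0 .$$
With a persistent state and a time-homogeneous uninformative signal, we obtain $\gamma=0$. By Theorem 4.4, $S_T^2$ is of exact order $T$.

### 5.4. The case with one remembered balance

A small enlargement of class (1) escapes the bounds.

**Proposition 5.1.** *In the bull–bear market, suppose that $q_t(i,i)\ge q>1/2$ for all $t$ and $i$. Put*
$$\chi=\frac{(2q-1)^2\theta^4}{2(1+\theta^2)^2}.$$
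*There is a strategy that ignores the signals, is affine in $(W_t,W_{t-1})$, and satisfies $\mathrm E[X_T^2]\le(1-\chi)^{\lfloor T/2\rfloor}$.*

**Proof.** For each even $t\le T-2$, replace the position in (2) by $\varepsilon X_t$ at time $t$ and by $-(c/\varepsilon)(X_{t+1}-X_t)$ at time $t+1$. Do not trade in any remaining period. Then
$$X_{t+2}=X_t(1+\varepsilon P_t-cP_tP_{t+1}).$$
Given $U_t$ and the past, $P_tP_{t+1}$ has mean at least $(2q-1)\theta^2$ and second moment $(1+\theta^2)^2$. For $c=(2q-1)\theta^2/(1+\theta^2)^2$, the conditional second moment of $1-cP_tP_{t+1}$ is at most $1-2\chi$. By Minkowski's inequality, adding $\varepsilon P_t$ keeps it at most $1-\chi$ for a small fixed $\varepsilon>0$. Iteration gives the result. ∎

For $\theta\le1$ and time-homogeneous matrices with $\rho\omega>\sqrt{1-\chi}$, this rule improves on the squared Sharpe ratio of every affine strategy by a factor exponential in $T$. These conditions hold on a nonempty open set of transition and information matrices.

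## 6. Numerical analysis

Take the persistent bull–bear market with $\theta=0.5$, $\varphi_1=0.9$, an uninformative signal, $r_t^0=1$ and no contributions. The signal filter is constant, and $H_T=0.6$.

Eqs. (22)–(25) of Zhang et al. (2018) give $1-B_0=0.872^T$, so their frontier has Sharpe ratio $\sqrt{0.872^{-T}-1}$. Up to a positive scaling of the gain, their strategy (18) is (2) with $\alpha_t=0$ and $\beta_t=-0.8\mu/(\mu^2+\sigma^2)$. By the recursions of Section 3, its actual moments are
$$\mathrm E[X_T]=0.9(0.84)^T+0.1(1.16)^T,\qquad \mathrm E[X_T^2]=0.9(0.808)^T+0.1(1.448)^T .$$

**Table 1.** Sharpe ratios over $T$ periods.

| | $T=10$ | $T=20$ | $T=30$ | $T=40$ |
|---|---|---|---|---|
| Optimum with an observed state | 2.88 | 9.26 | 28.40 | 86.73 |
| Published frontier with a hidden state | 1.71 | 3.80 | 7.74 | 15.44 |
| Bound (7) for all affine strategies (rounded up) | 2.20 | 3.00 | 3.63 | 4.17 |
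| Actual value of the published strategy | 0.21 | −0.08 | −0.09 | −0.07 |

At $T=20$, $30$ and $40$, the published frontier is out of reach of every affine strategy. At $T=40$, each such strategy has more than 13 times the stated variance for the same positive expected gain.

The discrepancy arises in their Bellman equation (11), which keeps the signal filter as the law of $U_t$ after conditioning on wealth. In this example, that step treats the hidden state as if it were redrawn in every period. Theorem 4.1 shows that no correction of the signal-based coefficients can recover the stated frontier.

Weak signals are relevant to their application. The four information matrices estimated in their Section 6 have affinities $\rho_t$ of about $0.970$, $0.996$, $0.930$ and $0.998$.

## 7. Conclusion

We have bounded the efficient frontier of all signal-based affine pension strategies in a hidden Markov market with a risk-free asset and an independent salary. In the persistent bull–bear market with $\theta\le1$ and $H_\infty>0$, the best Sharpe ratio is asymptotic to $\kappa\theta\sqrt{T/H_\infty}$, while one remembered balance gives exponential growth. For general persistent states with time-homogeneous signals, the growth exponent is the minimum of (9).

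We have not determined the exact exponent for a general fixed transition matrix, nor treated markets without a risk-free asset. The constant $\kappa$ is characterized by (5), but we have no closed form for it.

## Appendix A. Proof of Lemma 4.1

The argument is a continuous max-flow–min-cut duality of the kind used by Strang (1983). Put
$$\mathcal Dh=\big(-e^y(h-h'),\ e^{-y}(h+h')\big),$$
so that $|\mathcal Dh|=\sqrt2N_h$. Let $\xi$ be any Lipschitz curve satisfying (6), and put $w=e^y\xi_+$. Almost everywhere,
$$\xi'=\big(e^{-y}(w'-w),\ e^y(1-w-w')\big),\qquad \xi'\cdot\mathcal Dh=h+\big((1-2w)h\big)'. \tag{A.1}$$
Integration gives $\kappa\le\sqrt2\,\mathrm{Lip}(\xi)$.

*Upper estimate.* Let $k=0.32$, $x=1/\cosh y$ and
$$2\xi_\pm=x+k\tanh^2y\mp k\tanh y .$$
This curve satisfies (6), and
$$2|\xi'|^2=k^2x^4+x^2(1-x^2)(1-2kx)^2 .$$
Since $1-2kx>0$, the right-hand side is at most $k^2$ provided that $1/k\le2x+\sqrt{1+x^{-2}}$. As $0.54^2+0.84^2<1$, we have
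$$2x+\sqrt{1+x^{-2}}\ge2x+0.54+\frac{0.84}{x}\ge0.54+2\sqrt{1.68}>3.125=\frac1k .$$
Hence $\kappa\le0.32$.

*Lower estimate.* Let $h$ equal 1 on $[-0.8,0.8]$ and fall monotonically to 0 within distance $\varepsilon$ on each side. The triangle inequality gives $N_h\le(|h|+|h'|)\sqrt{\cosh2y}$. By the Cauchy–Schwarz inequality,
$$\limsup_{\varepsilon\to0}\int N_h\le\int_{-0.8}^{0.8}\sqrt{\cosh2y}\,dy+2\sqrt{\cosh1.6}\le\sqrt{1.6\sinh1.6}+2\sqrt{\cosh1.6}<5.161 .$$
Hence $\kappa\ge1.6/5.161>0.31$.

*The extremal curve.* The map $\mathcal D$ is injective. The functional $\mathcal Dh\mapsto\int h$ has norm $\kappa/\sqrt2$ on a subspace of $L^1(\mathbb R;\mathbb R^2)$. By the Hahn–Banach theorem, there is a measurable $\eta=(\eta_+,\eta_-)$ with $|\eta|\le\kappa/\sqrt2$ and $\int h=\int\eta\cdot\mathcal Dh$ for all $h$.

Put $A=-e^y\eta_+$ and $B=e^{-y}\eta_-$. The last identity says that $(A-B)'=1-A-B$ in the sense of distributions. Therefore $w=(1+A-B)/2$ has a locally Lipschitz version, with $w-w'=A$ and $1-w-w'=B$. The curve $\xi=(e^{-y}w,\,e^y(1-w))$ satisfies (6), and differentiation as in (A.1) gives $\xi'=\eta$.

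To make the curve bounded, replace it for $y\ge M$ by
$$\big(e^{-y}-e^{-2y}\xi_-(M),\ \xi_-(M)\big).$$
This preserves continuity and (6). The new part has speed at most $e^{-M}+2e^{-2M}|\xi_-(M)|$, which is below $\kappa/\sqrt2$ for large $M$ because $|\xi(M)|=O(M)$. Make the symmetric replacement for $y\le-M$. ∎

## Appendix B. Proof of Theorem 4.1

Normalize $\sigma=1$. First let the coefficients in (2) be deterministic. Let $\mathrm E_\pm$ refer to independent returns with mean $\pm\theta$ and variance 1. We claim that, for all $p_\pm\ge0$,
$$J:=p_+\mathrm E_+[X_T^2]+p_-\mathrm E_-[X_T^2]\ge\frac{2\sqrt{p_+p_-}}{C_T}, \tag{B.1}$$
where $C_T$ is the denominator on the right of either (7) or (8). By continuity, we may assume that $p_\pm>0$ and that every $\beta_t$ is nonzero.

*Step 1: a weighted mean.* Put $g_\pm=\sqrt{d_\pm}$. Define $\ell_t>0$ and $y_t$ by
$$R_t^\pm:=\sqrt{p_\pm}\prod_{k=t}^{T-1}g_\pm(\beta_k)=\ell_te^{\pm y_t}.$$
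Eq. (4) becomes
$$J=\sum_\pm(R_T^\pm m_T^\pm)^2+\sum_{t<T}\sum_\pm(R_{t+1}^\pm u_t^\pm)^2 .$$
Since $\theta\le1$, Eq. (11) gives
$$\ell_t^2\ge\ell_{t+1}^2\sqrt{1+\beta_t^4},\qquad \ell_T^2=\sqrt{p_+p_-}. \tag{B.2}$$
For any curve $\xi$ satisfying (6), set
$$w_t=e^{y_t}\xi_+(y_t),\qquad f_t=w_tm_t^++(1-w_t)m_t^-,\qquad z_t=\frac{w_t-w_{t+1}}{\theta\beta_t}.$$
Then $f_0=1$. From $m_{t+1}^\pm=m_t^\pm\pm\theta u_t^\pm$ and $\beta_t(m_t^+-m_t^-)=u_t^+-u_t^-$, we get
$$f_t-f_{t+1}=\theta\big[(z_t-w_{t+1})u_t^++(1-w_{t+1}-z_t)u_t^-\big].$$
Apply the Cauchy–Schwarz inequality to $1=f_T+\sum_{t<T}(f_t-f_{t+1})$. This gives
$$1\le J\Big[\frac{|\xi(y_T)|^2}{\ell_T^2}+\theta^2\sum_{t<T}\frac{|v_t|^2}{\ell_{t+1}^2}\Big], \tag{B.3}$$
where
$$v_t=\big(e^{-y_{t+1}}(z_t-w_{t+1}),\ e^{y_{t+1}}(1-w_{t+1}-z_t)\big).$$

*Step 2: the finite-horizon constant.* Take $\xi_\pm=1/(2\cosh y)$. Then $|\xi|^2\le1/2$ and $w_t=R_t^+/(R_t^++R_t^-)$. Write $w=w_{t+1}$, $x=w(1-w)$ and $g_\pm=g_\pm(\beta_t)$. Since $g_+^2-g_-^2=4\theta\beta_t$,
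$$z_t=kx,\qquad k=\frac{4}{(g_++g_-)\big(wg_++(1-w)g_-\big)} .$$
We have $g_++g_-\ge2$ by (11), and $g_\pm^2\ge1/(1+\theta^2)\ge1/2$. Hence $0<k<3$. Using $e^{2y_{t+1}}=w/(1-w)$, we find
$$|v_t|^2=x\big[k^2(1-2x)-2k+2\big].$$
This expression is convex in $k$. At $k=0$ it equals $2x\le1/2$, and at $k=3$ it equals $x(5-18x)\le25/72$. Thus $|v_t|^2\le1/2$. Now (B.2) and (B.3) give (B.1) with $C_T=1+\theta^2T$.

*Step 3: the asymptotic constant.* Take $\xi$ from Lemma 4.1. Write $y=y_{t+1}$, $\beta=\beta_t$ and
$$D=y_t-y_{t+1}=\tfrac14\log\frac{d_+(\beta)}{d_-(\beta)}\ne0 .$$
The components of $v_t$ are
$$v_t^\pm=\frac{De^{\pm D}}{\theta\beta}\cdot\frac{\xi_\pm(y+D)-\xi_\pm(y)}{D}+\Big(\frac{e^{\pm D}-1}{\theta\beta}\mp1\Big)\xi_\pm(y).$$
As a function of $\beta$, $D$ is smooth and bounded, and $D=\theta\beta+O(\beta^2)$ near 0. Since $\xi$ is bounded and has Lipschitz constant at most $\kappa/\sqrt2$,
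$$|v_t|^2\le\kappa^2/2+C\min(|\beta_t|,1),$$
where $C$ depends only on $\theta$.

Fix $\varepsilon\in(0,1)$. Counting the periods with $|\beta_t|>\varepsilon$ backwards from $T$ and using (B.2), we obtain
$$\sum_{t:\,|\beta_t|>\varepsilon}\frac{\ell_T^2}{\ell_{t+1}^2}\le\sum_{k\ge0}(1+\varepsilon^4)^{-k/2}<\infty .$$
The bracket in (B.3) is therefore at most
$$\frac{(\kappa^2+2C\varepsilon)\theta^2T+C_\varepsilon}{2\ell_T^2},$$
where $C_\varepsilon$ depends only on $\varepsilon$ and $\theta$. Taking the infimum over $\varepsilon$ gives (B.1) with $C_T=(\kappa^2+\varepsilon_T)\theta^2T$ and $\varepsilon_T\to0$.

*Step 4: pairing hidden paths.* Fix a signal path $\mathbf j$, which fixes the coefficients. Pair each hidden path $\mathbf i$ with the path $\bar{\mathbf i}$ obtained by exchanging the two labels. In each period with $i_t=2$, change the signs of $P_t$, $\alpha_t$ and $\beta_t$. This leaves $X$ unchanged. The returns now have mean $\theta$ throughout $\mathbf i$ and mean $-\theta$ throughout $\bar{\mathbf i}$.

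Apply (B.1) with $p_+=p(\mathbf i,\mathbf j)$ and $p_-=p(\bar{\mathbf i},\mathbf j)$. Summing over unordered pairs and over $\mathbf j$ gives
$$\mathrm E[X_T^2]\ge\frac1{C_T}\sum_{\mathbf i,\mathbf j}\sqrt{p(\mathbf i,\mathbf j)\,p(\bar{\mathbf i},\mathbf j)}=\frac{H_T}{C_T}.$$
Lemma 3.1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.2

**Lemma C.1.** *Let $Z_t$ be independent scalar variables with mean $\vartheta$ and variance $\varsigma^2$. Let $a,b$ be smooth functions on $[0,1]$, and let*
$$X_0=1,\qquad X_{t+1}=X_t+T^{-1}\big(a(t/T)+b(t/T)X_t\big)Z_t .$$
*Suppose that the solution of $\dot m=\vartheta(a+bm)$, $m(0)=1$, satisfies $m(1)=0$. Then*
$$\lim_{T\to\infty}T\,\mathrm E[X_T^2]=\varsigma^2\int_0^1\big(a(\tau)+b(\tau)m(\tau)\big)^2\exp\Big(2\vartheta\int_\tau^1b\Big)\,d\tau .$$

**Proof.** The means $m_t$ follow Euler's scheme for the differential equation, so $m_t=m(t/T)+O(1/T)$ uniformly in $t$. In particular, $m_T^2=O(T^{-2})$. Each factor $d$ in (4) equals $1+2\vartheta b(k/T)/T+O(T^{-2})$. The claim follows by convergence of Riemann sums. ∎

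By (8), it suffices to prove that $\limsup_T TV_T\le H_\infty/(\kappa\theta)^2$. We normalize $\sigma=1$ and first ignore the signals.

Choose a smooth $h$ supported in $(-M,M)$ with $\int h=1$. For $\varepsilon\in(0,1)$, put
$$\tilde N=\sqrt{N_h^2+\varepsilon^2},\qquad I_\varepsilon=\int_{-M}^M\tilde N\,dy .$$
On $[0,1-\varepsilon]$, let $y(\tau)$ solve
$$\dot y=\frac{I_\varepsilon}{(1-\varepsilon)\tilde N(y)},\qquad y(0)=-M .$$
Then $y(1-\varepsilon)=M$. Extend $y$ smoothly to $[0,1]$ with $y(1)=\frac14\log(\varphi_1/\varphi_2)$. Define
$$m^\pm(\tau)=1-\int_{-M}^{y(\tau)}h\ \pm\ h(y(\tau))\qquad(\tau\le1-\varepsilon),$$
and $m^\pm=0$ afterwards. These functions are smooth, start at 1 and end at 0.

Set $b=-\dot y/\theta$ and $u^\pm=\pm\dot m^\pm/\theta$. For $\tau\le1-\varepsilon$ we have $\dot m^\pm=-(h\mp h')\dot y$. It follows that $u^+-u^-=b(m^+-m^-)$ on all of $[0,1]$. Hence the single function $a=u^+-bm^+$ satisfies $u^\pm=a+bm^\pm$ for both signs, and Lemma C.1 applies in both states.

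The choice of $y(1)$ gives
$$\varphi_1e^{2\theta\int_\tau^1b}=\sqrt{\varphi_1\varphi_2}\,e^{2y(\tau)},\qquad \varphi_2e^{-2\theta\int_\tau^1b}=\sqrt{\varphi_1\varphi_2}\,e^{-2y(\tau)} .$$
Consequently,
$$\lim_T T\,\mathrm E[X_T^2]=\frac{2\sqrt{\varphi_1\varphi_2}}{\theta^2}\int_0^{1-\varepsilon}N_h(y)^2\dot y^2\,d\tau\le\frac{2\sqrt{\varphi_1\varphi_2}}{\theta^2}\cdot\frac{I_\varepsilon^2}{1-\varepsilon}.$$
Let $\varepsilon\to0$ and take the infimum over $h$. By (5),
$$\limsup_T TV_T\le\frac{2\sqrt{\varphi_1\varphi_2}}{\kappa^2\theta^2}.$$

Finally, hold no risky position during the first $N$ periods. Then apply the construction to the remaining periods, using the posterior $\hat\varphi$ given $O_0,\dots,O_{N-1}$. There are finitely many possible posteriors, and Bayes' formula gives $\mathrm E[2\sqrt{\hat\varphi_1\hat\varphi_2}]=H_N$. Thus $\limsup_T TV_T\le H_N/(\kappa\theta)^2$ for every $N$. Let $N\to\infty$. ∎

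## Appendix D. Proof of Theorem 4.3

Choose positive constants $M$, $\sigma_0$ and $c$ such that, for all $i,j,\beta$,
$$\sigma_0^2I\preceq\Sigma_{ij},\qquad \Sigma_{ij}+\mu_{ij}\mu_{ij}^\top\preceq M^2I,\qquad d_{ij}(\beta)\ge c^2 .$$
The last choice is possible because $\min_\beta d_{ij}=(1+\mu_{ij}^\top\Sigma_{ij}^{-1}\mu_{ij})^{-1}$. Put $K=M^2(1+2/c)^2/\sigma_0^2$.

Fix a signal path $\mathbf j$. Unmarked sums below run over the hidden paths $\mathbf i$ in the support of $\Lambda$. For each such path, put
$$g_t=\sqrt{d_{i_tj_t}(\beta_t)},\qquad R_t=\sqrt{p(\mathbf i,\mathbf j)}\prod_{k=t}^{T-1}g_k .$$
Then define
$$Z_t=\sum\sqrt\Lambda\,R_t,\qquad w_t=\frac{\sqrt\Lambda\,R_t}{Z_t},\qquad f_t=\sum w_tm_t ,$$
so that $f_0=1$.

Let $\bar g$, $\bar m$ and $\bar u$ be the averages of $g_t$, $m_t$ and $u_t$ under $w_{t+1}$. Since $w_t=w_{t+1}g_t/\bar g$,
$$f_t-f_{t+1}=\frac1{\bar g}\sum w_{t+1}(g_t-1)(m_t-\bar m)-\sum w_{t+1}u_t^\top\mu_{i_tj_t}.$$
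Minkowski's inequality gives $|g_t-1|\le M|\beta_t|$. The coefficients do not depend on $\mathbf i$, so $|\beta_t|\,|m_t-\bar m|=|u_t-\bar u|$. It follows that
$$|f_t-f_{t+1}|\le M\Big(1+\frac2c\Big)\sum w_{t+1}|u_t|\le\frac{\sqrt K}{Z_{t+1}}\Big(\sum R_{t+1}^2\,u_t^\top\Sigma_{i_tj_t}u_t\Big)^{1/2}.$$
Similarly, $|f_T|\le Z_T^{-1}(\sum R_T^2m_T^2)^{1/2}$. Telescoping, the Cauchy–Schwarz inequality and (4) yield
$$1\le\mathrm E\big[X_T^2\mathbf 1_{\{O=\mathbf j\}}\big]\Big(Z_T^{-2}+K\sum_{t=1}^TZ_t^{-2}\Big).$$
By Jensen's inequality and $d_{ij}(0)=1$, for every $t$,
$$Z_t^2\ge\exp\sum\Lambda\log\frac{R_t^2}{\Lambda}\ \ge\ e^{-\mathrm{KL}(\Lambda)}\prod_{k=0}^{T-1}\min_\beta\prod_i\big(\delta_k(i,j_k)d_{ij_k}(\beta)\big)^{\lambda_k(i)}=:z(\mathbf j).$$
Thus $\mathrm E[X_T^2\mathbf 1_{\{O=\mathbf j\}}]\ge z(\mathbf j)/(1+KT)$. Summing over $\mathbf j$ and applying Lemma 3.1 proves (10). ∎

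## Appendix E. Proof of Theorem 4.4

Since $d_{ij}(\beta)\ge\sigma_0^2|\beta|^2$ and $d_{ij}(0)=1$, each minimum in (9) is attained at some $\beta(\lambda,j)$ with $|\beta(\lambda,j)|\le1/\sigma_0$. In particular, $\Gamma$ is continuous and has a minimizer $\lambda^*$.

*Part (a).* Let $\Lambda$ give mass $\lambda^*(i)$ to the constant path $i$. Then $\mathrm{KL}(\Lambda)\le-\log\min_i\varphi_i$, and (10) gives the upper bound.

For the lower bound we use the exponential-weights potential of online learning (Cesa-Bianchi and Lugosi, 2006). Put $\eta=T^{-1/2}$, $x_0=0\in\mathbb R^n$ and $\alpha_t=0$. Define recursively
$$\lambda_t(i)=\frac{e^{\eta x_t(i)}}{\sum_le^{\eta x_t(l)}},\qquad \beta_t=\beta(\lambda_t,O_t),\qquad x_{t+1}(i)=x_t(i)+\log\big(\delta(i,O_t)d_{iO_t}(\beta_t)\big).$$
This is an affine strategy. The increments of $x_t(i)$ are bounded in absolute value by a constant $B$ independent of $T$.

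Let $\Psi(x)=(\sum_ie^{\eta x(i)})^{1/\eta}$, which is at least $\sum_ie^{x(i)}$ because $\eta\le1$. Hoeffding's (1963) lemma states that $\mathrm E[e^{\eta Z}]\le e^{\eta\mathrm E[Z]+\eta^2B^2/2}$ when $|Z|\le B$. Hence
$$\Psi(x_{t+1})\le\Psi(x_t)\exp\big(\lambda_t^\top(x_{t+1}-x_t)+\eta B^2/2\big).$$
Summed over the possible values of $O_t$, the right-hand side equals $\Psi(x_t)e^{-\Gamma(\lambda_t)+\eta B^2/2}$. Therefore
$$\sum_i\mathrm E[X_T^2\mid U_0=i]=\sum_{\mathbf j}\sum_ie^{x_T(i)}\le n^{1/\eta}e^{-\gamma T+\eta B^2T/2}=e^{-\gamma T+C\sqrt T}, \tag{E.1}$$
with $C=\log n+B^2/2$. This proves the lower bound.

*Part (b).* If $\mu_{ij}=0$ for all $j$, then $\mathrm E[X_T\mid U_0=i]=1$. Hence $V_T\ge\varphi_i$, and $S_T$ is bounded.

Otherwise we steer the means in all states with one input, as in ensemble control (Li and Khaneja, 2006). Choose vectors $e_j\in\mathbb R^L$ such that
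$$\vartheta_i=\sum_j\delta(i,j)e_j^\top\mu_{ij}\ne0\quad\text{for every }i.$$
This only requires avoiding finitely many hyperplanes. Given $U_0=i$, the variables $e_{O_t}^\top P_t$ are independent and identically distributed with mean $\vartheta_i$.

Exponentials with distinct exponents are linearly independent on $[0,1]$. Hence some linear combination $a$ of the functions $e^{-\vartheta_i\tau}$ satisfies
$$\int_0^1a(\tau)e^{-\vartheta_i\tau}\,d\tau=-1/\vartheta_i\quad\text{for every }i.$$
With $b=1$, the differential equation in Lemma C.1 then has $m(1)=0$ in every state. Thus $V_T=O(1/T)$. Part (a) gives the matching bound.

*Part (c).* For $Q$ near $I$, the law $\Lambda$ used in part (a) satisfies
$$\mathrm{KL}(\Lambda)\le-\log\min_i\varphi_i-T\log\min_iq(i,i).$$
By (10), the upper limit is at most $\gamma-\log\min_iq(i,i)$.

Given $\varepsilon>0$, use (E.1) to choose a horizon $N$ and a rule with $\alpha_t=0$ such that, at $Q=I$,
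$$\max_i\mathrm E[X_N^2\mid U_0=i]<e^{-(\gamma-\varepsilon)N}.$$
For this fixed rule the left-hand side is continuous in $Q$, so the inequality also holds near $I$. Repeat the rule on successive blocks of $N$ periods, and do not trade in the remaining periods. The result is an affine strategy because the intercepts vanish. Conditioning on the past and on the hidden state at the start of each block gives
$$V_T\le e^{-(\gamma-\varepsilon)N\lfloor T/N\rfloor}.$$
Hence the lower limit is at least $\gamma-\varepsilon$ for all $Q$ near $I$. ∎
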